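# On the Capacity of Hierarchies for Nearly Infallible Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much information a nearly infallible classifier can return when its hierarchy is the best possible. For classes made of independent binary attributes seen through symmetric noise, we determine the answer for every error rate $\epsilon$ and every amount $w$ of multiple inheritance, up to absolute constant factors and an additive $O(1+\log w)$. When each attribute is misread with probability $\delta$, the best tree delivers on the order of $1/(\delta\log(1/\epsilon))$ bits, however many classes there are.

## 1. Introduction

The subject of this paper is the "capacity" of hierarchies, the most information that a nearly infallible classifier [1, 2] can deliver through one. Such a classifier answers with a node of a given hierarchy, retreating from "German shepherd" to "dog" as often as is needed to keep its error rate below $\epsilon$.

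Could a better hierarchy recover what is lost in retreating? In a cheap sense it can. If every set of classes is a node, the classifier simply lists the plausible classes. But this is no taxonomy. A class has one line of ancestors in a tree, and only a few in WordNet. So the right question is: *if each class may have $w$ lines of ancestors, what is the largest information gain that any hierarchy allows at error rate $\epsilon$?*

We answer this when a class is a vector of $d$ independent binary attributes, each detected with a calibrated confidence of arbitrary distribution. For example, let each detector err with probability $\delta$ and let $d$ be large. Up to constant factors and an additive $O(\ln(ew))$, the capacity is

$$
\frac{\ln^2(ew)}{\delta\,\ln(ew/\epsilon)}\ \text{ for hard decisions},\qquad \frac{\ln(ew)}{\delta}\ \text{ if all errors come from known occlusions}.
$$

Neither expression grows with $d$, although the mutual information between input and class grows linearly. For hard decisions, the value of multiple inheritance is quadratic in $\ln w$ until $w$ reaches about $1/\epsilon$, and linear afterwards.

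The choice of hierarchy matters a great deal. With hard decisions, the obvious tree that splits on one attribute per level gains at most $\epsilon/\delta$ bits. The best tree replaces the factor $\epsilon$ by $1/\ln(e/\epsilon)$.

The main idea is that high confidence survives tampering. If the classifier is almost sure that the class lies in a node, an adversary who spends little relative entropy cannot push the class out. We design an adversary that spreads the class as widely as it can, which forces the node to be large.

Our contributions are as follows:

- We give a formula for the capacity that holds for every $d$, $w$ and $\epsilon$, with a different confidence distribution allowed for each attribute (Theorem 4.1).
- We prove a dimension-free isoperimetric inequality for the set of inputs on which a node can be asserted with high confidence (Theorem 4.6).
- We show that one layer of internal nodes attains the capacity, within the same precision. For hard decisions, a single deep tree does so at all noise levels and error rates in the large scale limit (Theorem 4.9).

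## 2. Related Work

**Classification using hierarchy.** The trade-off between information gain and error was formulated in [1, 2], where a Lagrangian algorithm solves it for a given hierarchy. Later work studies other inference rules and threshold calibration [3]. Label trees have also been learned, mainly for speed [4]. We bound what any inference rule can achieve on any hierarchy of a given width.

**Common randomness.** Two parties holding correlated strings generally cannot agree on bits at a positive rate without communicating [5]. The closest work to ours is by Bogdanov and Mossel [6]. Under flip probability $\delta$, they show that $k$ uniform bits agree with probability at most $2^{-k\delta/(1-\delta)}$, and that this is nearly attainable. Guruswami and Radhakrishnan [7] find the trade-off with communication, for flips and for erasures. These results do not distinguish a wrong answer from an abstention. For trees, their methods place the capacity between order $\epsilon/\delta$ and order $1/\delta$. Our Sec. 4.1 adapts the argument of [6], and the rest of Sec. 4 closes this gap.

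**Isoperimetry.** Small-set expansion [8] bounds how often noise leaves a point inside a small set, but gains almost nothing as the confidence rises from $1/2$ to $1-\epsilon$. For Gaussian noise, the extremality of half-spaces [9] gives such a gain. In our setting the best shape depends on the confidence distributions. Our proof draws on Marton's coupling method [10] and on the sequential tampering of [11].

**Random partitions.** Our construction uses races between exponential clocks, as in graph decomposition [12] and one-shot coding [13]. Bounded overlap is the defining feature of sparse covers [14]. What we add is the choice of metric and the proof that it is optimal.

## 3. Problem setup

Let $\mathcal Y=\{\pm1\}^d$, with uniform measure $\mu$. The input is $X=(X_1,\dots,X_d)$, where $X_i=(S_i,\Delta_i)$. The detected value $S_i$ is a uniform sign. The uncertainty $\Delta_i\in[0,\frac12]$ is independent of $S_i$ and has an arbitrary law, with mean $\delta_i$. Given $X_i$, the true value $Y_i$ differs from $S_i$ with probability $\Delta_i$. The pairs $(X_i,Y_i)$ are independent.

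Thus $Y$ is uniform. By sufficiency, the model covers observing each $Y_i$ through any binary-input symmetric channel. We write $p(A|x)=\Pr(Y\in A\mid X=x)$, and $[\cdot]$ for an indicator.

A hierarchy $H$ is a finite rooted directed acyclic graph with leaf set $\mathcal Y$. Let $A_v$ be the set of leaves below node $v$. The information gain of $v$, in nats, is $r_v=\ln(1/\mu(A_v))$. The *width* of $H$ is the largest number of pairwise incomparable ancestors of a leaf. Trees have width 1. If every leaf has at most $w$ paths to the root, the width is at most $w$.

A classifier $f$, possibly randomized, maps inputs to nodes. As in [1], its reward and infallibility are

$$R(f)=\mathbb E\,r_{f(X)}[Y\in A_{f(X)}],\qquad \Phi(f)=\Pr(Y\in A_{f(X)}).$$

Fix an integer $w\ge1$ and $\epsilon\in(0,1]$.

**OP1. Capacity of hierarchies**

$$
\begin{aligned}
&\underset{H,\,f}{\text{maximize}} && R(f)\\
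&\text{subject to} && \Phi(f)\ge1-\epsilon,\quad \operatorname{width}(H)\le w.
\end{aligned}
$$

Let $G$ be the supremum in OP1. We compare it with a much simpler problem. Set

$$W=1+\ln w,\qquad L=\ln\frac1\epsilon,\qquad \lambda=1+\frac LW,\qquad \psi_i(a)=a\,\mathbb E\min\{1,\Delta_ie^{\lambda a}\}.$$

**OP2. Weighting the attributes**

$$
\begin{aligned}
&\underset{a\in[0,1]^d}{\text{maximize}} && \textstyle\sum_i a_i^2\\
&\text{subject to} && \textstyle\sum_i\psi_i(a_i)\le W.
\end{aligned}
$$

Let $K$ be the value of OP2, and let $M=K+W$. Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 4. Theoretical Analysis

**Theorem 4.1.** *For all $d$, $w$, $\epsilon$ and all laws of $\Delta_1,\dots,\Delta_d$,*

$$G+W\ \asymp\ K+W.$$

We prove $G\le CM$ in Secs. 4.1–4.3 and $G+W\ge cM$ in Sec. 4.4.

### 4.1. Unconstrained case

We begin by ignoring the error constraint, which costs a factor $\lambda^2$. We use the following consequence of hypercontractivity [8] (see [6, Claim 3]). If $\hat A(J)$ are the Fourier coefficients of the indicator of a subset $A$ of a cube, then

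$$\sum_J\rho^{|J|}\hat A(J)^2\le\mu(A)^{2/(1+\rho)}\qquad(0\le\rho\le1).\tag{1}$$

**Lemma 4.2.** *Let $s\ge1$ and $\mu(A)=e^{-k}$, with $k\ge9s^2\lambda^2M$. Then $\mathbb E\,p(A|X)^2\le e^{-sW/7}\mu(A)$.*

*Proof.* Order the attributes so that $\delta_1\le\dots\le\delta_d$, and let $m=\lceil k\rceil\le\min\{d,2k\}$. Suppose $\sum_{i\le m}\delta_i\le sW$. Then weight $1/(3s\lambda)$ on the first $m$ attributes is feasible for OP2. This gives $K\ge m/(9s^2\lambda^2)\ge M$, which is false. Hence $k\delta_m\ge sW/2$.

We have $p(A|X)=\sum_J\hat A(J)\prod_{i\in J}S_i(1-2\Delta_i)$. The products are orthogonal, and $\mathbb E(1-2\Delta_i)^2\le1-2\delta_i$. With $\rho=1-2\delta_m$,

$$\mathbb E\,p(A|X)^2\le\sum_J\rho^{|J\cap\{m,\dots,d\}|}\hat A(J)^2.$$

The right side is the average of the left side of Eqn. 1 over the sections $A'$ of $A$ obtained by fixing the first $m-1$ coordinates. It is therefore at most the average of $\mu(A')^{1+\delta_m}$. The measures $\mu(A')$ average to $\mu(A)$, and each is at most $2^{m-1}e^{-k}\le e^{-0.3k}$. Finally, $0.3k\delta_m\ge sW/7$. □

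Fix a hierarchy of width at most $w$ and a classifier $f$. Let $\xi=r_{f(X)}[Y\in A_{f(X)}]$ be the realized reward. For $k>0$, let $V_k$ be the set of nodes with $r_v\ge k$ that have no proper ancestor with this property. Every node of gain at least $k$ lies at or below a member of $V_k$. The members are pairwise incomparable, so

$$\sum_{v\in V_k}\mu(A_v)\le w\le e^W.\tag{2}$$

**Lemma 4.3.** $\mathbb E\,\xi^2\le C\lambda^4M^2$.

*Proof.* Let $s\ge14$ and $k=9s^2\lambda^2M$. By Lemma 4.2 and Eqn. 2,

$$\Pr(\xi\ge k)\le\mathbb E\max_{v\in V_k}p(A_v|X)\le\Big(\sum_{v\in V_k}\mathbb E\,p(A_v|X)^2\Big)^{1/2}\le e^{W(1-s/7)/2}\le e^{-s/28}.$$

Integrating this tail gives the claim. □

### 4.2. The constrained case

To exploit the constraint we need two preparations. The first relates OP2 to the progress that our adversary can make. Define

$$\eta_i(t)=\mathbb E\min\{1,\Delta_i(e^t-1)\},\qquad \varphi_i(a)=a\min\{a,\eta_i(\lambda a)\}.$$

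**Lemma 4.4.** *If $a\in[0,1]^d$ and $\sum_i\varphi_i(a_i)\le W$, then $\sum_ia_i^2\le12M$.*

*Proof.* The indices with $\varphi_i(a_i)=a_i^2$ contribute at most $W$.

Among the others, consider those with $\lambda a_i\ge1$. Since $e^t\le2(e^t-1)$ for $t\ge1$, they satisfy $\psi_i(a_i/2)\le\psi_i(a_i)/2\le\varphi_i(a_i)$. Their halved weights are thus feasible for OP2, and they contribute at most $4K$.

Let $I$ be the set of remaining indices. For $i\in I$ we have $\varphi_i(a_i)=a_i\delta_i(e^{\lambda a_i}-1)\ge\lambda\delta_ia_i^2$. Put $z_i=\lambda^2a_i^2\in[0,1)$, so that $\sum_Iz_i\delta_i\le\lambda W$, and let $m=\lfloor\sum_Iz_i\rfloor$. The $m$ smallest values $\delta_i$ with $i\in I$ then sum to at most $\lambda W$. Weight $1/(e\lambda)$ on these indices is feasible for OP2, so $m\le e^2\lambda^2K$. Hence $I$ contributes at most $(m+1)/\lambda^2\le e^2K+1$.

The total is at most $(4+e^2)K+W+1\le12M$. □

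The second preparation describes how to tamper with one attribute. We drop its index and write $D$ for relative entropy.

**Lemma 4.5.** *Let $g\ge0$ with $\mathbb E\,g(X)=1$, and let $b=\mathbb E\,g(X)S(1-2\Delta)$. Let $t\ge0$ and $0\le u\le\min\{|b|,\eta(t)\}$. There is a conditional law $\tilde p(y|x)$ on $\{\pm1\}$ such that $F(y):=2\,\mathbb E\,g(X)\tilde p(y|X)=1+b'y$ satisfies*

- (a) $|b'|\le|b|$;
- (b) $\mathbb E\,g(X)\,D\big(\tilde p(\cdot|X)\,\|\,p(\cdot|X)\big)\le tu/2$;
- (c) $\mathbb E\sum_y\tilde p(y|X)\sqrt{g(X)F(y)}\le1-|b|u/64$.

*Proof.* By symmetry, assume $b\ge0$. Choose $\theta\in[0,\frac1{16}]$ with $\theta\eta(t)=u/16$, and set

$$h_0=\theta\,[S=1]\min\{1,\Delta(e^t-1)\},\qquad h=h_0\,[g\le8],\qquad \tilde p(-1|x)=p(-1|x)+h(x).$$

Then $\mathbb E h_0=u/32$, so $b'=b-2\,\mathbb E gh\in[b/2,b]$. This gives (a).

Wherever $h>0$, we have $p(-1|x)=\Delta$, $h\le\Delta(e^t-1)$ and $h\le\min\{1,t\}/16$. Bounding relative entropy by its symmetrization gives

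$$D(\tilde p\,\|\,p)\le h\ln\Big(1+\frac h\Delta\Big)+h\ln\frac{1-\Delta}{1-\Delta-h}\le ht+\frac{16}7h^2\le2ht.$$

Since $\mathbb E gh\le u/4$, this gives (b).

For (c), draw $X$ from its own law and $\tilde Y$ from $\tilde p(\cdot|X)$. Then $\mathbb E\tilde Y=-2\,\mathbb Eh$, so $\mathbb EF(\tilde Y)=1-2b'\,\mathbb Eh$. As $F\le2$, we have $(\sqrt g-\sqrt F)^2\ge2$ wherever $g>8$. The identity $2\sqrt{gF}=g+F-(\sqrt g-\sqrt F)^2$ now yields

$$\mathbb E\sqrt{g(X)F(\tilde Y)}\le1-b'\,\mathbb Eh-\Pr(g>8)\le1-b'\,\mathbb Eh_0\le1-bu/64.\qquad\square$$

### 4.3. An isoperimetric inequality

We now show that the inputs on which a small node can be asserted confidently have far less probability than the node itself.

**Theorem 4.6.** *Suppose $L\ge6W$. Let $s\ge1$ and $\mu(A)=e^{-k}$, with $k\ge17s^2M$. Then*

$$\Pr\big(p(A|X)\ge1-\sqrt\epsilon\,\big)\le512\,e^{-sW/512}\mu(A).$$

*Proof.* Let $B=\{x:p(A|x)\ge1-\sqrt\epsilon\}$. We may assume $\Pr(X\in B)=e^{-k'}>0$. Let $P_B$ be the law of $(X,Y)$ given $X\in B$, and let

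$$g_i(x_i)=\frac{\Pr(X\in B\mid x_1,\dots,x_i)}{\Pr(X\in B\mid x_1,\dots,x_{i-1})}.$$

Under $P_B$, this is the density of $X_i$ given $X_{<i}$, relative to its original law. Moreover, $\prod_ig_i(X_i)=e^{k'}$.

*The adversary.* Let $b_i$ be the number $b$ of Lemma 4.5 for $g_i$, and let $a_i=|b_i|/s$. Call step $i$ *active* if $\sum_{j<i}\varphi_j(a_j)\le W$. Put $u_i=\frac1{16}\min\{a_i,\eta_i(\lambda a_i)\}$ at active steps, and $u_i=0$ otherwise. Apply Lemma 4.5 with $t=\lambda a_i$ and $u=u_i$ to obtain $\tilde p_i$ and $F_i$. All these objects are determined by $X_{<i}$.

Define a law $Q$ by drawing $X$ as under $P_B$, and then drawing the $Y_i$ independently from $\tilde p_i(\cdot|X_i)$.

*The class usually stays in $A$.* Each $\varphi_i(a_i)$ is at most 1, so their sum over active steps is at most $W+1$. By the chain rule and (b),

$$D(Q\|P_B)\le\mathbb E_Q\sum_i\frac{\lambda a_iu_i}2\le\frac{\lambda(W+1)}{32}\le\frac{W+L}{16}\le\frac L8.$$

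Also $P_B(Y\notin A)\le e^{-L/2}$. Data processing for this event gives

$$Q(Y\notin A)\le\frac{L/8+\ln2}{L/2}\le\frac12.\tag{3}$$

*The class is spread out.* Let $Z=\sum_i\ln F_i(Y_i)$ and $\Gamma=\sum_i|b_i|u_i/64$. Write $\mathbb E_i$ for expectation under $Q$ given $(X_{<i},Y_{<i})$. Under this conditioning, $Y_i=y$ has probability $F_i(y)/2$. Using (a) and (c),

$$\mathbb E_i\frac{[Y_i=y]}{F_i(Y_i)}\le\frac12,\qquad \mathbb E_iF_i(Y_i)\le1+b_i^2,\qquad \mathbb E_i\sqrt{\frac{F_i(Y_i)}{g_i(X_i)}}\le e^{-|b_i|u_i/64}.$$

We iterate these bounds over $i$, and sum the first over the elements of $A$. This gives

$$\mathbb E_Q[Y\in A]e^{k-Z}\le1,\qquad \mathbb E_Q\,e^{Z-\sum_ib_i^2}\le1,\qquad \mathbb E_Q\,e^{(Z-k')/2+\Gamma}\le1.$$

Each of the three variables exceeds 8 with probability at most $1/8$. By Eqn. 3, there is an outcome with $Y\in A$ on which none exceeds 8. On that outcome,

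$$Z\ge k-\ln8,\qquad \sum_ib_i^2\ge Z-\ln8,\qquad k'\ge Z+2\Gamma-2\ln8.$$

The first two inequalities give $\sum_ia_i^2\ge(k-2\ln8)/s^2>12M$. By Lemma 4.4, $\sum_i\varphi_i(a_i)>W$, so the sum over active steps alone exceeds $W$. At an active step, $|b_i|u_i=s\varphi_i(a_i)/16$. Hence $\Gamma\ge sW/1024$, and $k'\ge k+sW/512-3\ln8$. □

*Proof of the upper bound in Theorem 4.1.* Let $(H,f)$ be feasible for OP1. If $L<6W$, then $\lambda<7$ and Lemma 4.3 suffices.

Otherwise, let $\mathcal C$ be the event $p(A_{f(X)}|X)\ge1-\sqrt\epsilon$. By Markov's inequality, $\Pr(\mathcal C^c)\le\sqrt\epsilon$. Cauchy–Schwarz and Lemma 4.3 give

$$\mathbb E\,\xi[\mathcal C^c]\le C\epsilon^{1/4}\lambda^2M\le Ce^{-L/4}(1+L)^2M,$$

and $e^{-L/4}(1+L)^2$ is bounded.

Now let $s\ge1024$ and $k=17s^2M$. If $\mathcal C$ holds and $\xi\ge k$, some $v\in V_k$ has $p(A_v|X)\ge1-\sqrt\epsilon$. By Theorem 4.6 and Eqn. 2,

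$$\Pr(\mathcal C,\ \xi\ge17s^2M)\le512\,e^{W(1-s/512)}\le512\,e^{-s/1024}.$$

Integrating gives $\mathbb E\,\xi[\mathcal C]\le CM$. □

### 4.4. Complete construction

A solution of OP2 defines a metric in which the noise is short. We build the hierarchy by clustering in that metric.

**Algorithm 1** Building a hierarchy and a classifier (OP1)

1. Take an optimal $a$ for OP2, and define $\operatorname{dist}(y,y')=\sum_ia_i[y_i\ne y_i']$.
2. Let $\alpha_i=a_i/60$. For each prototype $z\in\{\pm1\}^d$, draw an independent standard exponential variable $E_z$, and set
$$q(z|y)=\prod_i\frac{e^{\alpha_iz_iy_i}}{2\cosh\alpha_i},\qquad \tau_z(y)=\frac{E_z}{q(z|y)}.$$
3. Attach each leaf $y$ to the $\min\{w,2^d\}$ prototypes with the smallest $\tau_z(y)$. Attach every prototype that has a leaf to the root.
4. On input $(S,\Delta)$, let $U$ be the prototype minimizing $\tau_z(S)$. Call $\Delta$ *good* if $\sum_ia_i\min\{1,\Delta_ie^{\lambda a_i}\}\le2W$. Call $S$ *padded* if $A_U$ contains every $y$ with $\operatorname{dist}(S,y)\le3W$. Output $U$ if both hold, and the root otherwise.

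This hierarchy has width at most $w$, and it is a tree when $w=1$.

**Lemma 4.7.** *$\Delta$ is good with probability at least $1/2$. When it is good, $\Pr(\operatorname{dist}(S,Y)>3W\mid X)\le\epsilon/e$.*

*Proof.* The first claim is Markov's inequality. For the second,

$$\ln\mathbb E\big(e^{\lambda a_i[Y_i\ne S_i]}\mid X\big)=\ln\big(1+\Delta_i(e^{\lambda a_i}-1)\big)\le\lambda a_i\min\{1,\Delta_ie^{\lambda a_i}\}.$$

The Chernoff bound is therefore $e^{2\lambda W-3\lambda W}=\epsilon e^{-W}$. □

**Lemma 4.8.** *Let $k_1=K/21600-\ln(64w)$. With probability at least $1/4$ over $S$ and $(E_z)$, $S$ is padded and $r_U\ge k_1$.*

*Proof.* Note that $q(z|y)$ sums to 1 over either argument. Given $S$, the $\tau_z(S)$ are independent exponentials with rates $q(z|S)$. So $U$ has law $q(\cdot|S)$, and $\tau_U(S)$ has mean 1. We exclude three events, each of probability at most $1/4$.

First, call $z\ne U$ a *rival* if $\tau_z(S)\le e^{W/5}\tau_U(S)$. Moving a distance of at most $3W$ changes each $\tau_z$ by a factor of at most $e^{W/10}$, so only rivals can overtake $U$. Thus $S$ is padded if it has fewer than $w$ rivals. By memorylessness, the expected number of rivals is at most $e^{W/5}-1$. This is at most $w/4$, because $e^{1/5}\le5/4$ and $w^{1/5}\le(4+w)/5$. So $S$ fails to be padded with probability at most $1/4$.

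Second, let $\iota=\ln(2^dq(U|S))$. Using $1/\cosh x\le1-x^2/3$ on $[0,1]$,

$$\mathbb E\,e^{-\iota/2}=\prod_i\frac{\cosh(\alpha_i/2)}{\sqrt{\cosh\alpha_i}}=\prod_i\Big(\frac12+\frac1{2\cosh\alpha_i}\Big)^{1/2}\le e^{-\sum_i\alpha_i^2/12}=e^{-K/43200}.$$

Hence $\Pr(\iota<k_0)\le1/4$ for $k_0=K/21600-\ln16$.

Third, fix the $E_z$. At most $we^{k_1}$ prototypes have $r_z<k_1$. For each of them, Markov's inequality gives $\mu\{y:2^dq(z|y)\ge e^{k_0}\}\le e^{-k_0}$. Therefore $\Pr(\iota\ge k_0,\ r_U<k_1)\le we^{k_1-k_0}=1/4$. □

*Proof of the lower bound in Theorem 4.1.* Fix values of the $E_z$ for which the event of Lemma 4.8 has probability at least $1/4$ over $S$. By Lemma 4.7, the classifier errs with probability at most $\epsilon/e$, even conditionally on its input. Since $S$ and $\Delta$ are independent,

$$G\ge\tfrac14\cdot\tfrac12\cdot(1-1/e)\max\{k_1,0\}\ge\tfrac1{16}\big(K/21600-5W\big).$$

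Thus $G+W\ge cM$. □

### 4.5. One tree for all noise levels

Algorithm 1 uses a single layer, tuned to the noise and to $\epsilon$. Depth lets us dispense with the tuning.

For each round $\ell=1,\dots,N$, reserve $m_\ell=2^{4^\ell}$ groups of $N$ attributes, with all groups disjoint. The *winner* of a round for a class $y$ is the group on which $y$ has the largest sum, with ties broken by index. Let $H_N$ be the tree whose nodes at depth $\ell$ specify the winners of the first $\ell$ rounds, with the leaves attached below depth $N$.

**Theorem 4.9.** *Let all $\delta_i$ equal $\delta>0$. For every $\delta$ and $\epsilon$, and all sufficiently large $N$, some classifier on $H_N$ has $\Phi(f)\ge1-\epsilon$ and*

$$R(f)\ge\frac c{\delta\ln(e/\epsilon)}-1.$$

*Proof.* Here $\lambda=\ln(e/\epsilon)$. Let $\beta=8\sqrt{\delta\lambda}$, $k_\ell=\ln m_\ell$ and $\gamma_\ell=\beta\sqrt{2k_\ell}$, so that $\gamma_{\ell+1}=2\gamma_\ell$. If $\gamma_1>1/8$, then $1/(\delta\lambda)<2^{15}$, and predicting the root suffices for small $c$. Otherwise $\delta<1/4$. Let $n$ be the last index with $\gamma_n\le1/8$. Then $\sum_{\ell\le n}\gamma_\ell\le1/4$ and $k_n\ge2^{-15}/(\delta\lambda)$.

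The classifier computes the group sums of $S$, divided by $\sqrt N$. If in each of the first $n$ rounds the leader is ahead by more than $\beta$, it outputs the node naming these leaders. Otherwise it outputs the root.

Only finitely many groups are involved. As $N\to\infty$, their normalized sums for $S$ and $Y$ converge jointly to $\zeta_j$ and $(1-2\delta)\zeta_j+2\sqrt{\delta(1-\delta)}\,\zeta_j'$, where all $\zeta_j,\zeta_j'$ are independent standard normals. All events below have null boundaries, so it suffices to bound their limiting probabilities. The gain of each node at depth $n$ tends to $\sum_{\ell\le n}k_\ell\ge k_n$.

Consider round $\ell$. Shifting each $\zeta_j$ in turn by $x>0$ shows that the expected number of groups within $x$ of the leader, including the leader, is $\mathbb E\,e^{x\max_j\zeta_j-x^2/2}$. With $t=x+\sqrt{2k_\ell}$, Jensen's inequality bounds this by

$$(m_\ell e^{t^2/2})^{x/t}e^{-x^2/2}\le e^{x\sqrt{2k_\ell}}.$$

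Over the first $n$ rounds, the expected number of non-leaders within $j\beta$ of their leader is therefore at most $\sum_{\ell\le n}(e^{j\gamma_\ell}-1)\le e^{j/4}-1$. In particular, the root is output with probability at most $e^{1/4}-1<0.29$.

Given the $\zeta$'s, a group trailing by at least $j\beta$ overtakes its leader in $Y$ with probability at most $e^{-j^2\beta^2/(64\delta)}=e^{-j^2\lambda}\le\epsilon e^{-j^2}$. So the error probability is at most

$$\epsilon\sum_{j\ge1}\big(e^{(j+1)/4}-1\big)e^{-j^2}<0.3\,\epsilon.$$

For large $N$, the classifier is thus feasible and has reward at least $0.4k_n$. □

## 5. Examples

Let the $\Delta_i$ share one law with mean $\delta>0$, and define

$$\kappa=\max_{0<a\le1}\frac a{\mathbb E\min\{1,\Delta e^{\lambda a}\}}\ \ge1.$$

Since $a^2\le\kappa\psi_i(a)$, we have $K\le W\kappa$ for every $d$. Repeating the maximizing weight gives $K\ge W\kappa-1$ once $d$ is large. Theorem 4.1 then reads $G+W\asymp W\kappa$.

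**Hard decisions.** If $\Delta\equiv\delta$, then $\kappa=\max\{1,1/(e\lambda\delta)\}$. This gives the first formula of Sec. 1 and shows that Theorem 4.9 has the optimal order.

For comparison, take the tree that splits on one attribute per level. A node at depth $m$ has posterior $p\le(1-\delta)^m$, so $pm\le(1-p)/\delta$. Averaging over predictions shows that this tree gains at most $\epsilon/\delta$ bits.

**Occlusions.** Let $\Delta=\frac12$ with probability $2\delta$, and $\Delta=0$ otherwise. The denominator in $\kappa$ lies in $[\delta,2\delta]$, so $G+W\asymp W/\delta$. This is the second formula of Sec. 1. Here a smaller $\epsilon$ costs only a constant factor.

**Occlusions with rare mistakes.** Let an attribute be occluded with probability $\omega\le\frac12$, and otherwise be misread with probability $\delta'\in(0,\omega]$. The denominator is of order $\min\{1,\max\{\omega,\delta'e^{\lambda a}\}\}$. The maximum is attained, up to a constant factor, at $a=1$ or at $\lambda a=\min\{\lambda,\ln(e\omega/\delta')\}$. For trees,

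$$G+1\ \asymp\ 1+\frac1\omega\min\Big\{1,\ \frac{\ln(e\omega/\delta')}{\ln(e/\epsilon)}\Big\}.$$

So the full benefit of recognizing occlusions requires the unflagged mistakes to be rarer by a power of $\epsilon$.

## 6. Conclusion and Future work

For independent binary attributes under symmetric noise, the best information gain over all hierarchies is governed by a separable weighting problem. In each example above it stays bounded as the number of classes grows, so no redesign of a taxonomy of fixed width recovers a constant fraction of the information in the input.

Our constants are large, and the results are scaling laws rather than numerical predictions for existing datasets. Sharp constants, dependent attributes and asymmetric detectors remain open.
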